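# Correcting for loops with large Markov blankets: deterministic inference with arbitrary fields up to the spectral threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe a deterministic method that corrects the Mean Field approximation for all loops of a pairwise graphical model. The bound on its cost depends neither on the treewidth nor on the size of the Markov blankets. For $N$ binary variables we assume only that the eigenvalues of the coupling matrix lie in an interval of length $1-\gamma$, for a fixed $\gamma>0$. The graph and the local fields are arbitrary.

In time $(N/\epsilon)^{O(\log^2(1/\epsilon))}$, the method computes the single node marginals with root mean square error $\epsilon$, and the logarithm of the normalizing constant $Z$ with error $\epsilon N$. It therefore gives every marginal with error $\epsilon$, and $Z$ within a factor $e^{\epsilon}$, in quasi-polynomial time. For any fixed interval length above one, approximating $Z$ is known to be NP-hard. The results extend to bounded alphabets under an analogous spectral condition and, at a cost exponential in their number, to large outlying eigenvalues.

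We also show that, with fixed inputs, the fixed points of the Loop Correcting algorithm of Mooij and Kappen are in general not stationary points of a free energy of the usual form.

## 1. Introduction

Deterministic methods for approximate inference, such as Mean Field (MF) and Belief Propagation (BP), neglect correlations that travel around the loops of a graphical model. One would like to reduce the resulting error systematically by spending more computation time. Montanari and Rizzo (2005) and Mooij and Kappen (2006) do so by estimating cavity distributions and making them consistent. The latter method is often very accurate, but its cost is exponential in the size of the Markov blankets. Its authors ask for a method that copes with large blankets, for a corrected estimate of $Z$, and for a free energy behind their algorithm.

Their test problems show where the difficulty lies. A variable with $d$ neighbours has couplings of both signs and of size about $d^{-1/2}$, together with a strong local field. The absolute values of its couplings sum to order $\sqrt d$, so an analysis for large $d$ must exploit cancellations.

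The eigenvalues of the coupling matrix capture these cancellations. If they lie in an interval of length less than one, Monte Carlo methods work in polynomial time for all local fields (Bauerschmidt and Bodineau, 2019; Eldan et al., 2022; Anari et al., 2022). For every fixed length greater than one, approximating $Z$ is NP-hard (Galanis et al., 2024).

Less is known about deterministic methods. The main rigorous tools are correlation decay (Weitz, 2006) and interpolation in regions where $Z$ has no complex zeros (Barvinok, 2016; Patel and Regts, 2017). Yin and Zhang (2026) give a polynomial-time scheme without a degree bound for zero-field Ising models in the tree uniqueness regime, where couplings are of order $1/d$. Yi (2026) treats zero-field models with diffuse couplings. For random fully connected models at high temperature, Bencs et al. (2025) give a quasi-polynomial algorithm, Harbuzova et al. (2026) and Schmidhuber and Zlokapa (2026) obtain polynomial time, and Wu (2026) allows weak fields. Montanari and Ren (2026) show, under a spectral condition and further assumptions, that the free energy per variable is a local function of the graph.

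In this article we treat the whole spectral regime, with worst-case couplings and fields. The method runs damped MF under each noise sequence from an explicit list and averages the beliefs. The exponent of its running time grows only as the square of the number of correct digits. This rate allows us to take errors below $1/N$, and hence to approximate $Z$ itself and every individual marginal. To our knowledge, no deterministic quasi-polynomial algorithm for these tasks was known in this generality.

Local fields are a real obstacle to perturbative methods. Suppose one variable is coupled to all the others with strength $c/\sqrt N$. If a perturbation shifts each of the other magnetizations by $\delta$, the field on this variable shifts by $c\delta\sqrt N$. An expansion around the unperturbed state then has coefficients that grow with $N$. We expand around the exact mean of the perturbed system instead. Every diagram that survives has all of its edges on loops, and such diagrams are controlled by operator norms alone. The mean appears only in the proof, so the algorithm never needs to know it.

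Section 2 develops the method and proves the error bound for marginals. Section 3 treats the normalizing constant and outlying eigenvalues, and Section 4 discusses limitations. The question about a free energy is addressed in the appendix.

## 2. Theory

### 2.1 Pairwise models and the spectral condition

Consider variables $x_1,\dots,x_N$, each with at most $K$ values. Each variable has a feature vector $s_i(x_i)\in\mathbb R^q$ of Euclidean length $|s_i(x_i)|\le1$. Let $s(x)\in\mathbb R^{Nq}$ be their concatenation. We study the distribution

$$
P(x)=\frac1Z\prod_{i=1}^N\psi_i(x_i)\,\exp\Big(\tfrac12 s(x)^{\mathsf T}Js(x)\Big), \tag{1}
$$

where $J$ is symmetric. The factors $\psi_i$ are non-negative and not identically zero. They may contain zeros, so clamped variables are included.

**Definition 2.1.** The model satisfies the *spectral condition with gap* $\gamma\in(0,1)$ if all eigenvalues of $J$ lie in $[0,1-\gamma]$.

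For $\pm1$-valued variables we take $q=1$, $s_i(x_i)=x_i$ and $\psi_i(x_i)=e^{\theta_ix_i}$. Adding a multiple of the identity to $J$ then leaves $P$ unchanged and multiplies $Z$ by a known constant. Thus every binary model with $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\gamma$ is covered. For example, independent centred Gaussian couplings of variance $\beta^2/N$ on the complete graph are covered with high probability when $\beta<1/4$, even if the fields depend on the couplings.

A vector $z\in\mathbb R^{Nq}$ consists of $N$ *blocks* $z_i\in\mathbb R^q$, or equivalently of $q$ *channels* $z[\alpha]\in\mathbb R^N$. For a matrix, $\|\cdot\|$ denotes the operator norm. For a random vector in $\mathbb R^N$ or $\mathbb R^{Nq}$ we write
$$
\|X\|_{\rm rms}:=\big(\mathbb E|X|^2/N\big)^{1/2}.
$$

The belief of variable $i$ in a field $z_i$, and its mean feature, are
$$
p_i(x_i\mid z_i)\propto\psi_i(x_i)e^{z_i\cdot s_i(x_i)},\qquad
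\sigma_i(z_i):=\sum_{x_i}s_i(x_i)\,p_i(x_i\mid z_i).
$$
A *local mean* is a function $F_i(z_i)=\sum_{x_i}\varphi_i(x_i)p_i(x_i\mid z_i)$, where $\varphi_i$ takes values in $[-1,1]$. Each component of $\sigma_i$ is a local mean. We need two properties.

- **(L1)** The functions $F_i$ and $\sigma_i$ are $1$-Lipschitz on $\mathbb R^q$. Indeed, their derivatives along unit directions are covariances of quantities bounded by one.
- **(L2)** $F_i$ is holomorphic near $\{z_i\in\mathbb C^q:|\mathrm{Im}\,z_i|\le1\}$, and $|F_i|\le2$ on this set. Indeed, the nonzero terms of the normalizing sum have arguments in $[-1,1]$, and $\cos1>1/2$.

We write $\sigma(z):=(\sigma_i(z_i))_i$ and $F(z):=(F_i(z_i))_i$. The vector of exact expectations is $F^*:=(\mathbb E_P\,\varphi_i(x_i))_i$.

### 2.2 Mean Field with noise

Assume the spectral condition and put $B:=J^{1/2}$. Choose a step size $\eta\in(0,1]$ and a number of steps $T$, and let $D:=TNq$. For a noise sequence $g=(g_0,\dots,g_{T-1})\in\mathbb R^D$, define

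$$
z_0=0,\qquad z_{t+1}=(1-\eta)z_t+\eta J\sigma(z_t)+\sqrt{2\eta}\,Bg_t. \tag{2}
$$

Here the subscript is time, and $(z_t)_i$ denotes a block. For $g=0$ this is a damped MF iteration. By (L1), each step is a contraction with factor $1-\eta\gamma$.

With Gaussian noise, the iteration accounts for all loops. This known fact combines the Gaussian decoupling used by Bauerschmidt and Bodineau (2019) with a standard estimate for Langevin dynamics (see Dalalyan, 2017). We include the short proof.

**Lemma 2.2.** If $g$ is standard Gaussian, then for every family $F$ of local means,
$$
N^{-1/2}\,|\mathbb EF(z_T)-F^*|\le\sqrt q\,\big(2e^{-\gamma\eta T}+10\sqrt\eta/\gamma\big).
$$

**Proof.** Draw $x$ from $P$, and let $y$ be $Bs(x)$ plus an independent standard Gaussian vector. The joint density is proportional to
$$
\prod_i\psi_i(x_i)\exp\big(By\cdot s(x)-|y|^2/2\big).
$$
Given $y$, variable $i$ thus has law $p_i(\cdot\mid(By)_i)$, so $F^*=\mathbb EF(By)$.

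The logarithm of the density of $y$ has the Lipschitz gradient $-y+B\sigma(By)$. Run the stationary Langevin diffusion for this density and multiply it by $B$. This gives a stationary process $\tilde z$, distributed as $By$, with
$$
d\tilde z=v(\tilde z)\,dt+\sqrt2\,B\,dW,\qquad v(z):=-z+J\sigma(z).
$$
We have $\|\tilde z\|_{\rm rms}\le2\sqrt q$ and $\|v(\tilde z)\|_{\rm rms}\le3\sqrt q$. An increment of $\tilde z$ over a time at most $\eta$ therefore has rms norm at most $(3\eta+\sqrt{2\eta})\sqrt q\le5\sqrt{q\eta}$.

Take $g_t=(W((t+1)\eta)-W(t\eta))/\sqrt\eta$. Since $v$ is $2$-Lipschitz, the sequence $\tilde z(t\eta)$ obeys the update in (2) up to an error of rms norm at most $10\eta\sqrt{q\eta}$ per step. Contraction gives
$$
\|z_T-\tilde z(T\eta)\|_{\rm rms}\le2\sqrt q\,e^{-\gamma\eta T}+10\sqrt{q\eta}/\gamma ,
$$
and (L1) finishes the proof. ∎

It remains to replace the Gaussian integral over $\mathbb R^D$ by a short explicit sum.

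### 2.3 Diagrams in which every edge lies on a loop

Let $G$ be a standard Gaussian vector in $\mathbb R^D$. For a function $X$ of $\xi\in\mathbb R^D$, write $\langle X\rangle:=\mathbb EX(G)$. The symbol $\circ$ denotes the entrywise product.

**Definition 2.3.** *Tree polynomials* are the maps $\mathbb R^D\to\mathbb R^N$ generated by the following rules.

1. If $A$ is an $N\times D$ matrix with $\|A\|\le1$, then $A\xi$ is a tree polynomial of order $1$.
2. Let $X^1,\dots,X^r$ be tree polynomials of orders $j_1,\dots,j_r$, with $r\ge2$, and put $Y=X^1\circ\dots\circ X^r$. If $M$ is an $N\times N$ matrix with $\|M\|\le1$, then $M(Y-\langle Y\rangle)$ is a tree polynomial of order $j_1+\dots+j_r$.

The degree of a tree polynomial is at most its order. To bound its moments we use the two-edge-connected case of the main theorem of Mingo and Speicher (2012).

**Graph sum bound.** Let $(V,E)$ be a finite directed multigraph, with self-loops allowed, whose underlying undirected graph is connected and has no bridge. Attach an $N\times N$ matrix $M_e$ to each edge. Then

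$$
\Big|\sum_{\iota:V\to\{1,\dots,N\}}\ \prod_{e=(v,v')\in E}(M_e)_{\iota(v)\iota(v')}\Big|\le N\prod_{e\in E}\|M_e\|. \tag{3}
$$

**Lemma 2.4.** If $X$ is a tree polynomial of order $j$ and $p\ge2$ is even, then
$$
\frac1N\sum_i\langle X_i^{\,p}\rangle\le(pj)^{pj/2}.
$$

**Proof.** The construction of $X$ is described by a rooted tree with $j$ leaves. Attach $p$ copies of this tree to a new root. Call the new root and the other non-leaf vertices *nodes*.

First ignore the subtractions in rule 2. Then $\sum_iX_i^p$ is a sum over all assignments of indices in $\{1,\dots,N\}$ to the nodes. Each non-root node contributes an entry of its matrix $M$, with the row given by its parent's index and the column by its own. Each leaf contributes the entry of its vector $A\xi$ at its parent's index.

Now restore the subtractions and expand them. Let $S$ be the set of non-root nodes at which we choose the term $-\langle Y\rangle$. Taking the mean at a node amounts to giving the leaves below it a fresh Gaussian vector and averaging at the end. Each leaf uses the vector of its nearest ancestor in $S$, or $G$ if there is none.

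Given a pairing of the $pj$ leaves, call a node *closed* if the leaves below it are paired among themselves. By Wick's formula, the term belonging to $S$ equals $(-1)^{|S|}$ times a sum over the pairings in which every node of $S$ is closed. The value of a pairing does not depend on $S$. Summing over $S$ therefore leaves exactly the pairings with no closed non-root node.

The value of such a pairing is a graph sum on the nodes. The tree edges carry the matrices $M$. A pair of leaves with matrices $A,A'$ gives an additional edge between their parents, carrying $AA'^{\mathsf T}$.

The additional edges are not bridges, because the tree edges already connect all nodes. The tree edge above a node is not a bridge either, because some leaf below that node is paired with a leaf elsewhere. By (3), each pairing contributes at most $N$ in absolute value. There are at most $(pj)^{pj/2}$ pairings. ∎

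### 2.4 Expanding around the mean

We need a Taylor estimate that remains valid when the perturbation is large.

**Lemma 2.5.** Let $F_i$ be a local mean, let $a,v_1,\dots,v_k\in\mathbb R^q$, and put $\rho:=\max_j|v_j|^{1/j}$. Let $c_j$ be the coefficient of $\omega^j$ in $F_i(a+\sum_{l=1}^k\omega^lv_l)$. Then
$$
\Big|F_i\Big(a+\sum_{l=1}^kv_l\Big)-\sum_{j=0}^kc_j\Big|\le5(4\rho)^k .
$$

**Proof.** We may assume $\rho>0$. For $|\omega|\le1/(2\rho)$ we have $|\sum_l\omega^lv_l|<1$. Hence (L2) and Cauchy's estimate give $|c_j|\le2(2\rho)^j$.

If $4\rho\le1$, the series converges at $\omega=1$ and its tail is at most $2(2\rho)^k$. If $4\rho>1$, the left side is at most $1+2\sum_{j=0}^k2^{-j}(4\rho)^j\le5(4\rho)^k$. ∎

Call a random vector *$m$-wise Gaussian* if every set of at most $m$ of its coordinates consists of independent standard Gaussians. Such a vector gives each polynomial of degree at most $m$ its Gaussian mean. For an integer $k\ge1$, put

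$$
L:=\lceil2^{22}q^{12}\gamma^{-3}k\rceil,\qquad\lambda:=L^{-1/2}. \tag{4}
$$

The next lemma is the main step. Its bound does not involve $N$, $T$, $\eta$ or the factors $\psi_i$.

**Lemma 2.6.** Let $h\in\mathbb R^D$ be arbitrary and let $\xi$ be $4k$-wise Gaussian. Write $z_T[g]$ for the result of (2) with noise $g$. For every family $F$ of local means,
$$
N^{-1/2}\,\big|\mathbb EF(z_T[h+\lambda\xi])-\mathbb EF(z_T[h+\lambda G])\big|\le30\sqrt q\,\gamma^{-2}2^{-k}.
$$

**Proof.** Regard $z_t=z_t[h+\lambda\xi]$ as a function of $\xi$. Put $\mu_t:=\langle z_t\rangle$ and $w_t:=z_t-\mu_t$. Subtracting the Gaussian mean of (2) gives, for every $\xi\in\mathbb R^D$,

$$
w_{t+1}=(1-\eta)w_t+\eta J\big(\sigma(z_t)-\langle\sigma(z_t)\rangle\big)+\lambda\sqrt{2\eta}\,B\xi_t. \tag{5}
$$

We approximate the solution of (5) by a polynomial of degree $k$.

*Step 1: the expansion.* Define polynomials $w_t^{(1)},\dots,w_t^{(k)}$ by induction on $t$, starting from zero. Let $\sigma_t^{(j)}$ be the coefficient of $\omega^j$ in $\sigma(\mu_t+\sum_{l=1}^k\omega^lw_t^{(l)})$, and set

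$$
w_{t+1}^{(j)}=(1-\eta)w_t^{(j)}+\eta J\big(\sigma_t^{(j)}-\langle\sigma_t^{(j)}\rangle\big)+\mathbf 1_{j=1}\,\lambda\sqrt{2\eta}\,B\xi_t. \tag{6}
$$

Every $w_t^{(j)}$ has Gaussian mean zero. For $j\ge1$, Taylor expansion gives $\sigma_t^{(j)}=\nabla\sigma(\mu_t)w_t^{(j)}+n_t^{(j)}$, where

$$
n_t^{(j)}[\beta]=\sum_{r=2}^j\ \sum_{\alpha\in\{1,\dots,q\}^r}\ \sum_{\substack{j_1+\dots+j_r=j\\ j_l\ge1}}
C_{t,\beta,\alpha}\Big(w_t^{(j_1)}[\alpha_1]\circ\dots\circ w_t^{(j_r)}[\alpha_r]\Big). \tag{7}
$$

The diagonal matrix $C_{t,\beta,\alpha}$ contains $r$-th partial derivatives of local means, divided by $r!$. By (L2) and Cauchy's estimate on a polydisc of radius $1/q$, its norm is at most $2q^r$.

Put $H_t:=(1-\eta)I+\eta J\nabla\sigma(\mu_t)$, so that $\|H_t\|\le1-\eta\gamma$. Let $\Phi_{t,u}:=H_{t-1}\cdots H_{u+1}$, with the empty product equal to $I$. Solving (6) gives

$$
w_t^{(1)}=\lambda\sqrt{2\eta}\sum_{u<t}\Phi_{t,u}B\xi_u,\qquad
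w_t^{(j)}=\sum_{u<t}\eta\,\Phi_{t,u}J\big(n_u^{(j)}-\langle n_u^{(j)}\rangle\big)\quad(j\ge2). \tag{8}
$$

*Step 2: moments.* The linear map $\xi\mapsto w_t^{(1)}$ has squared norm at most $2\eta\lambda^2\sum_{u\ge0}(1-\eta\gamma)^{2u}\le2\lambda^2/\gamma$. Also $\sum_{u<t}\eta\|\Phi_{t,u}J\|\le1/\gamma$. Restricting a matrix to given channels does not increase its norm.

By (7), (8) and induction on $j$, each channel of $w_t^{(j)}$ is a linear combination of tree polynomials of order $j$. The absolute values of the coefficients sum to at most $W_j$, where
$$
W_1:=\lambda\sqrt{2/\gamma},\qquad
W_j:=\frac{2q}{\gamma}\sum_{r=2}^jq^{2r}\sum_{j_1+\dots+j_r=j}W_{j_1}\cdots W_{j_r}.
$$
With $\kappa:=2q^5/\gamma$, this implies, for $j\ge2$,
$$
\kappa W_j\le\sum_{r=2}^j\ \sum_{j_1+\dots+j_r=j}\ \prod_{l=1}^r(\kappa W_{j_l}).
$$
Hence $\kappa W_j$ is at most $(\kappa W_1)^j$ times the number of plane trees with $j$ leaves in which no vertex has exactly one child. Such a tree has at most $2j-2$ edges, so there are at most $16^j$ of them. Therefore
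$$
W_j\le\big(46\,q^5\gamma^{-3/2}\lambda\big)^j .
$$

For $j\le k$ take $p=2\lceil k/j\rceil$, so that $pj\le4k$. The $p$-th moments of each channel are then the same under $\xi$ as under $G$. Lemma 2.4, the triangle inequality and (4) give
$$
\Big(\frac1N\sum_i\mathbb E\big|(w_t^{(j)})_i\big|^p\Big)^{1/p}\le qW_j(4k)^{j/2}\le16^{-j}.
$$
Put $\rho_{t,i}:=\max_{j\le k}|(w_t^{(j)})_i|^{1/j}$. Since $2k/j\le p$, Jensen's inequality gives

$$
\frac1N\sum_i\mathbb E\rho_{t,i}^{2k}\le k\,16^{-2k}. \tag{9}
$$

*Step 3: remainders.* Let $\bar w_t:=\sum_{j=1}^kw_t^{(j)}$ and $\bar\sigma_t:=\sum_{j=0}^k\sigma_t^{(j)}$. Let $\bar F$ be the sum of the coefficients of $\omega^0,\dots,\omega^k$ in $F(\mu_T+\sum_l\omega^lw_T^{(l)})$. It is a polynomial in $\xi$ of degree at most $k$.

Put $\delta:=5\sqrt q\,2^{-k}$. Apply Lemma 2.5 to every component, and use (9) together with $\sqrt k\le2^k$. This yields

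$$
\|\sigma(\mu_t+\bar w_t)-\bar\sigma_t\|_{\rm rms}\le\delta,\qquad
\|F(\mu_T+\bar w_T)-\bar F\|_{\rm rms}\le\delta. \tag{10}
$$

These bounds hold under every $4k$-wise Gaussian law, including the law of $G$.

*Step 4: stability.* Let $e_t:=w_t-\bar w_t$ and $\Delta_t:=\sigma(z_t)-\bar\sigma_t$. Summing (6) over $j$ and subtracting from (5) gives
$$
e_0=0,\qquad e_{t+1}=(1-\eta)e_t+\eta J\big(\Delta_t-\langle\Delta_t\rangle\big).
$$
By (L1) and (10), $\|\Delta_t\|_{\rm rms}\le\|e_t\|_{\rm rms}+\delta$.

First use the law of $G$. Subtracting the mean does not increase the rms norm, so
$$
\|e_{t+1}\|_{\rm rms}\le(1-\eta\gamma)\|e_t\|_{\rm rms}+\eta(1-\gamma)\delta .
$$
Thus $\|e_t\|_{\rm rms}\le(1-\gamma)\delta/\gamma$, and consequently $N^{-1/2}|\langle\Delta_t\rangle|\le\delta/\gamma$.

The last inequality concerns a deterministic vector, so we can use it under any $4k$-wise Gaussian law. We obtain
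$$
\|e_{t+1}\|_{\rm rms}\le(1-\eta\gamma)\|e_t\|_{\rm rms}+\eta(\delta+\delta/\gamma),
$$
and hence $\|e_T\|_{\rm rms}\le2\delta/\gamma^2$.

By (L1) and (10), $\|F(z_T)-\bar F\|_{\rm rms}\le3\delta/\gamma^2$ under both $\xi$ and $G$. The polynomial $\bar F$ has the same mean under both. The quantity in the lemma is therefore at most $6\delta/\gamma^2$. ∎

### 2.5 The algorithm

Lemma 2.6 allows us to replace a fraction $1/L$ of the noise variance by noise of limited independence, whatever the rest of the noise may be. We do this $L$ times.

Let $Q\ge\max(D,2)$ be a power of two, and fix distinct elements $\alpha_1,\dots,\alpha_D$ of the finite field $\mathbb F_Q$. Partition $\mathbb R$ into $Q$ intervals of equal Gaussian measure, labelled by $\mathbb F_Q$. Let $\nu(a)$ be the point nearest to zero in the closure of interval $a$.

> **Algorithm 1: Averaged Mean Field**
>
> **Input:** a model (1) with gap $\gamma$, and parameters $\eta,T,k,Q$. The number $L$ is given by (4).
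>
> **Output:** beliefs $b_1,\dots,b_N$.
>
> 1. For each $L$-tuple $(\pi_1,\dots,\pi_L)$ of polynomials over $\mathbb F_Q$ of degree less than $4k$:
>    - let coordinate $m$ of $g\in\mathbb R^D$ be $L^{-1/2}\sum_{l=1}^L\nu(\pi_l(\alpha_m))$;
>    - run (2) with noise $g$ and record the beliefs $p_i(\cdot\mid(z_T)_i)$.
> 2. Return the averages of the recorded beliefs over all $Q^{4kL}$ tuples.

We count arithmetic operations and evaluations of elementary functions. Since (2) is a contraction, errors made in each step are amplified by at most $1/(\eta\gamma)$ in total. It therefore suffices to compute $B$, $\nu$ and $\sigma$ to inverse polynomial precision.

**Theorem 2.7.** Fix $q$, $K$ and $\gamma$. For every model (1) that satisfies the spectral condition with gap $\gamma$, and every $\epsilon\in(0,1/2]$, Algorithm 1 with the parameters given in the proof runs in time $(N/\epsilon)^{O(\log^2(1/\epsilon))}$ and returns beliefs with
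$$
\Big(\frac1N\sum_{i=1}^N\Big(\sum_{x_i}|b_i(x_i)-P(x_i)|\Big)^2\Big)^{1/2}\le\epsilon .
$$

**Proof.** Take $\varphi_i(x_i)$ to be the sign of $b_i(x_i)-P(x_i)$. The error is then $N^{-1/2}|\mathbb EF(z_T[g])-F^*|$, where $g$ comes from a uniformly random tuple of polynomials.

For each $l$, the values $\pi_l(\alpha_m)$ are uniform and $4k$-wise independent, by polynomial interpolation. Given the polynomials, draw the numbers $\xi^l_m$ independently, each from the standard Gaussian conditioned on interval $\pi_l(\alpha_m)$. The vectors $\xi^1,\dots,\xi^L$ are independent and $4k$-wise Gaussian. Put $g':=\lambda\sum_l\xi^l$.

We first compare $g$ with $g'$. Let $X$ be a standard Gaussian and let $\bar X$ be the representative of its interval. If $|X|\le\sqrt{\log Q}$, the Gaussian density between $\bar X$ and $X$ is at least $(2\pi Q)^{-1/2}$, so $|X-\bar X|\le\sqrt{2\pi/Q}$. The opposite event has probability at most $2Q^{-1/2}$, and always $|X-\bar X|\le|X|$. By the Cauchy–Schwarz inequality,
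$$
\mathbb E(X-\bar X)^2\le2\pi/Q+\sqrt6\,Q^{-1/4}\le9Q^{-1/4}.
$$
Hence $\|g_t-g'_t\|_{\rm rms}\le3\sqrt{qL}\,Q^{-1/8}$, and contraction gives
$$
\|z_T[g]-z_T[g']\|_{\rm rms}\le\frac{5\sqrt{qL}}{\gamma\sqrt\eta}\,Q^{-1/8}.
$$

Next replace $\xi^1,\dots,\xi^L$ by independent standard Gaussian vectors, one at a time. At each replacement, condition on the other $L-1$ vectors and apply Lemma 2.6, with $h$ equal to $\lambda$ times their sum. After $L$ replacements the noise is standard Gaussian, and Lemma 2.2 applies. The total error is at most

$$
\sqrt q\,\Big(2e^{-\gamma\eta T}+\frac{10\sqrt\eta}{\gamma}+\frac{30L}{\gamma^2}2^{-k}+\frac{5\sqrt L}{\gamma\sqrt\eta}Q^{-1/8}\Big). \tag{11}
$$

Choose
$$
\eta=\frac{\gamma^2\epsilon^2}{1600q},\qquad T=\Big\lceil\frac{\log(8\sqrt q/\epsilon)}{\gamma\eta}\Big\rceil .
$$
The first two contributions to (11) are then at most $\epsilon/4$ each. Choose the smallest $k$, and then the smallest admissible $Q$, for which the same holds for the last two. This gives $k=O(\log(q/(\gamma\epsilon)))$, and $Q$ is polynomial in $N$, $q$, $1/\gamma$ and $1/\epsilon$. There are $Q^{4kL}$ runs, each of polynomial cost, and
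$$
4kL=O\big(q^{12}\gamma^{-3}\log^2(q/(\gamma\epsilon))\big).\qquad∎
$$

### 2.6 Differences with earlier methods

Mooij and Kappen (2006) store a distribution on each Markov blanket. Algorithm 1 stores one field per variable and represents correlations by averaging over runs, which is why the blanket size does not enter its cost. The two approaches share one idea. In the pairwise case, their error factors leave the single variable part of a cavity distribution to be fixed by consistency. Likewise, we never expand the mean fields $\mu_t$, only the fluctuations around them.

Normalized sums of vectors with limited independence, analysed by replacing one summand at a time, were used by Kane (2011) and by Kelley and Meka (2022) for thresholds of low-degree polynomials. Expanding at fixed means goes back to Plefka (1982). Tree expansions of message passing iterations appear in Bayati et al. (2015). The new ingredient is Lemma 2.6, which gives an exponentially small error for an arbitrarily long nonlinear iteration, uniformly in the dimension and the fields.

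## 3. The normalizing constant and individual marginals

### 3.1 The free energy

The spectral condition does not involve the factors $\psi_i$. We can therefore obtain $\log Z$ by gradually clamping all variables.

**Theorem 3.1.** Under the assumptions of Theorem 2.7, a deterministic algorithm computes $\log Z$ with error at most $\epsilon N$ in time $(N/\epsilon)^{O(\log^2(1/\epsilon))}$.

**Proof.** Let $x_i^*$ maximize $\psi_i$. Put $s^*:=s(x^*)$, and let $Z^*$ be the unnormalized weight of $x^*$ in (1). Define
$$
c_i:=2|(Js^*)_i|+2+\log(3K/\epsilon),\qquad C:=4+\log(3K/\epsilon).
$$
Since $|Js^*|\le\sqrt N$, we have $|c|\le C\sqrt N$.

For $\tau\in[0,1]$, multiply $\psi_i(x_i)$ by $e^{-\tau c_i}$ whenever $x_i\ne x_i^*$. Let $P_\tau$ be the resulting distribution, and let $f(\tau)$ be the logarithm of its normalizing constant. Then $f$ is convex, $f(0)=\log Z$, and
$$
f'(\tau)=-\sum_ic_i\,P_\tau(x_i\ne x_i^*).
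$$

For $v=s(x)-s^*$, the quadratic term in (1) exceeds its value at $x^*$ by
$$
Js^*\cdot v+\tfrac12v^{\mathsf T}Jv\le\sum_{i:\,x_i\ne x_i^*}\big(2|(Js^*)_i|+2\big).
$$
It follows that $1\le e^{f(1)}/Z^*\le(1+\epsilon/3)^N$. Thus $\log Z^*$ approximates $f(1)$ within $\epsilon N/3$.

Approximate $\int_0^1f'$ by a Riemann sum with $\lceil3C/\epsilon\rceil$ equal steps. Since $f'$ is monotone and varies by at most $\sum_ic_i\le CN$, this costs at most $\epsilon N/3$.

At each grid point, apply Theorem 2.7 with accuracy $\epsilon/(3C)$. By the Cauchy–Schwarz inequality, the resulting error in $f'$ is at most $\epsilon N/3$. The identity $f(0)=f(1)-\int_0^1f'$ completes the proof. ∎

### 3.2 Relative error

Replacing $\epsilon$ by $\epsilon/N$ in Theorems 2.7 and 3.1 gives the following.

**Corollary 3.2.** Fix $q$, $K$ and $\gamma$. For every model (1) satisfying the spectral condition with gap $\gamma$, and every $\epsilon\in(0,1/2]$, a deterministic algorithm computes $\hat Z$ and beliefs $b_i$ with
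$$
e^{-\epsilon}\le\hat Z/Z\le e^{\epsilon},\qquad\max_i\max_{x_i}|b_i(x_i)-P(x_i)|\le\epsilon ,
$$
in time $(N/\epsilon)^{O(\log^2(N/\epsilon))}$. In particular, this holds for every binary pairwise model with $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\gamma$, on any graph and with any local fields.

The same guarantee applies to all clamped networks. It also applies to cavity networks, because principal submatrices inherit the spectral condition.

### 3.3 Outlying eigenvalues

A few large eigenvalues can make $P$ multimodal, as in a fully connected ferromagnet at low temperature. Koehler et al. (2022) treat such models with randomized methods, by converting the large eigenvalues into local fields. Since our results allow arbitrary fields, this reduction now gives a deterministic algorithm.

**Corollary 3.3.** Fix $q$, $K$ and $\gamma$, and let $\epsilon\in(0,1/2]$. Suppose $J$ is positive semidefinite and has $r$ eigenvalues above $1-\gamma$. Then the approximations of Corollary 3.2 can be computed deterministically in time
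$$
\big(N(1+\|J\|)/\epsilon\big)^{O(r)}\,(N/\epsilon)^{O(\log^2(N/\epsilon))}.
$$

**Proof.** Assume $r\ge1$. Write $J=J_0+UU^{\mathsf T}$, where $J_0$ has gap $\gamma$, the matrix $U$ has $r$ columns, and $\|U\|^2\le\|J\|$. For $y\in\mathbb R^r$, let $Z_0(y)$ be the normalizing constant for the couplings $J_0$ and the factors $\psi_i(x_i)e^{(Uy)_i\cdot s_i(x_i)}$. Then $Z$ is the standard Gaussian mean of $Z_0$. Moreover, $\log Z_0$ is Lipschitz with constant $\Lambda:=\sqrt{N\|J\|}$.

The Gaussian measure reweighted by $Z_0/Z$ is the law of $U^{\mathsf T}s(x)$ plus an independent standard Gaussian vector, with $x$ drawn from $P$. It therefore gives mass at least $1-\epsilon/6$ to the centred cube of half-width $\Lambda+\sqrt{2\log(12r/\epsilon)}$.

Divide this cube into cubes of diameter at most $\epsilon/(3\Lambda)$. At each centre, approximate $\log Z_0$ within $\epsilon/3$ by Corollary 3.2. Sum the resulting values of $Z_0$, weighted by the Gaussian measures of the small cubes. The three errors in the logarithm are each at most $\epsilon/3$, and the number of cubes is $(N(1+\|J\|)/\epsilon)^{O(r)}$.

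Each nonzero marginal is the ratio of a clamped normalizing constant to $Z$. It is obtained by applying the same procedure with accuracy $\epsilon/4$. ∎

## 4. Discussion and conclusion

Under the spectral condition, the effect of all loops in a pairwise model can be computed deterministically, however large the Markov blankets and the local fields are. For fixed average accuracy the time is polynomial. For relative accuracy in $Z$, or uniform accuracy in the marginals, it is quasi-polynomial. For binary variables, the condition reaches the threshold beyond which approximating $Z$ is NP-hard.

The result has three limitations.

- We do not obtain a fully polynomial scheme. Removing the factor $\log^2(1/\epsilon)$ from the exponent remains open.
- The constants are far too large for practical use. When random numbers are acceptable, Monte Carlo methods are much faster in this regime.
- The Gaussian decoupling in Lemma 2.2 needs pairwise interactions. The question of Mooij and Kappen about large blankets in arbitrary factor graphs is therefore answered only for the class (1), under a spectral condition.

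The derandomization itself uses only that the iteration (2) is contractive and is built from bounded matrices and bounded analytic functions of single blocks. Finding such an iteration for factors of more than two variables would be a natural next step.

## Appendix: The Loop Correcting algorithm has no free energy of the usual form

For a binary pairwise model, the algorithm of Mooij and Kappen (2006) takes approximate cavity distributions $\zeta_i(x_{\partial i})$ as input, where $\partial i$ is the set of neighbours of $i$. Its beliefs have the form
$$
\mathcal Q_i(x_i,x_{\partial i})\propto e^{\theta_ix_i}\,\zeta_i(x_{\partial i})\prod_{j\in\partial i}e^{J_{ij}x_ix_j+a_{ij}x_j}.
$$
The parameters $a_{ij}$ form a fixed point if, for every ordered pair of neighbours $(i,j)$, the variable $x_j$ has the same mean under the normalized versions of $\mathcal Q_ie^{-J_{ij}x_ix_j}$ and $\mathcal Q_je^{-J_{ij}x_ix_j}$. The reported magnetization $m_i$ is the mean of $x_i$ under $\mathcal Q_i$.

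A free energy *of the usual form* is a function $\mathcal F_0(\mathcal Q)-\sum_i\theta_im_i(\mathcal Q)$ on a manifold of beliefs, with $\mathcal F_0$ differentiable. Both $\mathcal F_0$ and the manifold may depend on $J$ and $\zeta$, but not on $\theta$. The MF, Bethe and Kikuchi free energies all depend on the fields in this way.

**Proposition A.1.** There are couplings on three variables and positive inputs $\zeta_i$, held fixed as $\theta$ varies, such that no free energy of the usual form has all fixed points among its stationary points for all $\theta$ near zero.

**Proof.** Take the chain $1-0-2$ with $\tanh J_{01}=\tanh J_{02}=t\in(0,1)$. Let $\zeta_0=1+cx_1x_2$ with $c\in(0,1)$, and let $\zeta_1=\zeta_2=1$. At $\theta=0$, the choice $a=0$ is a fixed point. The fixed point equations, linearized there, are
$$
\begin{aligned}
a_{01}+ca_{02}+ct\theta_0&=\theta_1, & a_{10}&=\theta_0+t(a_{02}+ca_{01}),\\
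a_{02}+ca_{01}+ct\theta_0&=\theta_2, & a_{20}&=\theta_0+t(a_{01}+ca_{02}).
\end{aligned}
$$
They are nonsingular in $a$, so the implicit function theorem gives a smooth branch of fixed points near $\theta=0$. To first order,
$$
m_1=\theta_1+ta_{10},\qquad m_0=\theta_0+\frac{t(1+c)}{1+ct^2}(a_{01}+a_{02}).
$$
Hence, at $\theta=0$,
$$
\frac{\partial m_1}{\partial\theta_0}=t(1-ct^2)\ne\frac{t}{1+ct^2}=\frac{\partial m_0}{\partial\theta_1}.
$$

Suppose the branch consisted of stationary points of a free energy of the usual form. The value of that free energy along the branch would have gradient $-m(\theta)$. The two derivatives above would then be equal, which is a contradiction. ∎

The example uses inexact inputs, which the algorithm permits. It does not exclude a variational principle for a modified algorithm or for specially chosen inputs.
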